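# Quasar-Convex Calculus: Completeness and Sharp Depth Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahookhosh, de Brito, Kabgani, Lara, and Yuan certify quasar-convexity by three rules: positive sums, linear substitutions, and composition with a scalar quasar-convex function. We determine how far these rules reach when they start from convex functions on $\mathbb R^n$, $n\ge2$. They are complete: every continuous $\kappa$-quasar-convex function is a locally uniform limit of expressions certified with the same $\kappa$. However, no bound on the depth (the number of nested scalar compositions) suffices, whatever the number of terms. A three-point inequality with the best possible constant shows that each additional layer enlarges the closure of the class. For fixed $n$ and $\kappa$, the worst-case depth needed to approximate a $1$-Lipschitz $\kappa$-quasar-convex function within $\varepsilon$ on the unit ball is $\Theta(\varepsilon^{-\kappa})$. If one outer maximum is allowed, the constants become dimension-free. With this maximum, strongly quasar-convex functions with linearly bounded subgradients and condition number $Q$ are approximated to every accuracy at depth $\mathcal O(Q^{\kappa/(2-\kappa)})$, and this order is optimal.

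## 1 Introduction

We consider the approximation problem

$$
\text{find a certified expression } F \text{ such that }\ \|F-h\|_{\mathbb B}:=\sup_{\|y\|\le 1}|F(y)-h(y)|\le\varepsilon, \tag{1}
$$

under the following standing assumptions.

**Assumption 1 (Standing assumptions).** In problem (1),

- **(a)** $n\ge2$, $\kappa\in(0,1]$, and $h:\mathbb R^n\to\mathbb R$ is continuous and $\kappa$-quasar-convex with respect to a minimizer $\overline x$;
- **(b)** after a translation, $\overline x=0$ and $h(0)=0$.

A *certified expression* is a function obtained from convex functions by the calculus of Ahookhosh, de Brito, Kabgani, Lara, and Yuan [1, Section 3.1]; see Definition 3. That calculus returns a quasar-convexity constant, which then enters their complexity bounds for the high-order proximal-point algorithm. Construction rules also appear in [8, 12], a calculus for star quasiconvexity is developed in [11], and robust learning models built from sums of residual losses are studied in [10]. These works show that certain operations preserve the class. This leaves the converse question of which functions the rules of [1] can produce.

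The difficulty is that these rules contain no nonconvex operation of several variables. Lee and Valiant [12] allow power means of negative order, which give pointwise minima in the limit, and star-shaped functionals are known to be minima of convex ones [4]. In [1], nonconvexity enters only through scalar functions. The basic example $\operatorname{dist}(\cdot,X)^\alpha$ with a star-shaped set $X$ is verified there by a separate argument.

A certified expression is also a layered network with nonnegative weights, in the spirit of disciplined convex programming [7] and input convex networks [2]. For continuous functions [5] and monotone functions [13], constant depth is universal once the width is unrestricted. The same holds for convex functions, which are suprema of affine ones. The depth lower bounds for input convex networks in [3] concern exact representation with the ReLU activation. We show that the quasar-convex calculus is universal only at unbounded depth, even with arbitrary width and arbitrary admissible scalar functions. To our knowledge, neither its completeness nor any depth bound for it was known.

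### 1.1 Contribution

**(i) (An exact obstruction)** Every expression of depth $D$ and constant $\kappa$ satisfies

$$F(u)+F(v)\ge (N^\kappa+1-D)\,F\Big(\frac{u+v}{N+1}\Big)\qquad\text{whenever } N^\kappa\ge D+1 .$$

For $D\ge1$ the factor is the best possible, and the depth hierarchy is strict already in the plane. The inequality survives when maxima, convex monotone compositions, and partial minimization are added at no cost (Theorem 5).

**(ii) (Completeness and the optimal depth)** The rules of [1] solve (1) for every $\varepsilon>0$ with no loss in $\kappa$. For $\alpha$-Hölder functions with $\kappa\le\alpha\le1$, and for fixed $n$ and $\kappa$, the optimal worst-case depth is $\Theta(\varepsilon^{-\kappa/\alpha})$. A distance function of the type considered in [1] is a worst case. One outer maximum removes the dependence on $n$ (Theorem 11 and Corollary 12).

**(iii) (Strongly quasar-convex functions)** Suppose that the subgradients grow at most linearly and one outer maximum is allowed. Then the depth can be chosen independently of $\varepsilon$ and $n$. For fixed $\kappa$, its optimal order in the condition number $Q$ is $Q^{\kappa/(2-\kappa)}$ (Theorem 13).

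### 1.2 Organization

Section 2 defines expressions and their depth. Section 3 proves the obstruction. Section 4 gives the matching constructions and treats the strongly quasar-convex case. Section 5 concludes, and one longer proof is placed in Appendix A.

## 2 Preliminaries and notation

We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere, $e_i$ for the coordinate vectors, and $s_+:=\max\{s,0\}$. The modulus of continuity of $h$ on $\mathbb B$ is denoted by $\omega_h$. It satisfies $\omega_h(j\tau)\le j\,\omega_h(\tau)$ for $j\in\mathbb N$.

A function $f\ge0$ with $f(0)=0$ is *$(\kappa,\gamma)$-strongly quasar-convex* with respect to $0$ if

$$
f((1-\lambda)y)\le(1-\kappa\lambda)f(y)-\lambda\Big(1-\frac{\lambda}{2-\kappa}\Big)\frac{\kappa\gamma}{2}\|y\|^2\qquad\forall y,\ \forall\lambda\in[0,1]. \tag{2}
$$

It is *$\kappa$-quasar-convex* if (2) holds with $\gamma=0$. We use the same terminology for functions on $[0,\infty)$.

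**Fact 2 (Radial characterization).** Let $f\ge0$ and $f(0)=0$.

- **(a)** $f$ is $\kappa$-quasar-convex if and only if $f(ty)\ge t^\kappa f(y)$ for all $y$ and all $t\ge1$.
- **(b)** Let $\mu:=\frac{\kappa\gamma}{2(2-\kappa)}$. Then $f$ is $(\kappa,\gamma)$-strongly quasar-convex if and only if $f-\mu\|\cdot\|^2$ is nonnegative and $\kappa$-quasar-convex.

*Proof.* (a) Apply (2) $m$ times with $1-\lambda=t^{-1/m}$ and let $m\to\infty$. The converse follows from $(1-\lambda)^\kappa\le1-\kappa\lambda$.

(b) The function $\mu\|\cdot\|^2$ satisfies (2) with equality. Moreover, (2) implies the quadratic growth $f\ge\mu\|\cdot\|^2$; see [1, Section 2] and [8]. ∎

**Definition 3 (Expressions and depth).** The classes $\mathcal E_D(\kappa)$, for $D\in\mathbb N_0$ and $\kappa\in(0,1]$, are the smallest classes of functions on Euclidean spaces with the following properties.

- **(R0)** Every convex $a:\mathbb R^m\to[0,\infty)$ with $a(0)=0$, called an *atom*, belongs to $\mathcal E_0(1)$.
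- **(R1)** $\mathcal E_D(\kappa)\subseteq\mathcal E_{D'}(\kappa')$ if $D'\ge D$ and $\kappa'\le\kappa$.
- **(R2)** $\mathcal E_D(\kappa)$ is closed under finite nonnegative combinations and linear substitutions.
- **(R3)** If $G\in\mathcal E_D(\kappa_1)$ and $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing and $\kappa_2$-quasar-convex with $\varphi(0)=0$, then $\varphi\circ G\in\mathcal E_{D+1}(\kappa_1\kappa_2)$.

The *extended* classes $\mathcal E^+_D(\kappa)$ are defined by these rules and two more, which change neither $D$ nor $\kappa$.

- **(R4)** From $F_1,\dots,F_m$ form $\Phi(F_1,\dots,F_m)$, where $\Phi:[0,\infty)^m\to[0,\infty)$ is convex and nondecreasing in each variable, and $\Phi(0)=0$.
- **(R5)** From $G$ form $y\mapsto\inf_wG(y,w)$.

Rules (R1)–(R3) are those of [1, Section 3.1] for $\gamma=0$, with minimizers and minimal values translated to zero. Rule (R4) includes finite maxima, and (R5) yields high-order Moreau envelopes. By Fact 2(a), every member of $\mathcal E_D^+(\kappa)$ is $\kappa$-quasar-convex. The number of terms is never restricted.

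Our constructions use the threshold

$$T(s):=\begin{cases}0,&0\le s\le1,\\ s,&s>1.\end{cases}$$

The function $T$ is $1$-quasar-convex, while $s^\kappa$ and $T(s^\kappa)$ are $\kappa$-quasar-convex. We call an expression *elementary* if it is built from $\kappa$-th powers of atoms by nonnegative combinations and $T$. Such an expression has constant $\kappa$. The next fact removes the discontinuity of $T$.

**Fact 4 (Continuous versions).**

- **(a)** Every elementary expression is the increasing pointwise limit of continuous expressions with the same depth and constant.
- **(b)** If the supremum of a family of elementary expressions is strictly larger than a continuous function on a compact set, then so is the maximum of finitely many of their continuous versions.

*Proof.* (a) Replace $T$ by $T_m(s):=\min\{s,m(s-1)_+\}$. This function is continuous and $1$-quasar-convex, and $s_m\uparrow s$ implies $T_m(s_m)\uparrow T(s)$.

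(b) This follows from (a) by taking a finite subcover. ∎

## 3 Expressions of bounded depth: Fundamental limitations

For a convex function vanishing at the origin, the factor in the following inequality is $N+1$. Apart from the change of exponent, each scalar composition can lower it by at most one.

**Theorem 5 (Three-point inequality).** Let $\kappa\in(0,1]$, $D\in\mathbb N_0$, and $N\ge(D+1)^{1/\kappa}$. Then the following statements hold.

**(a)** If $F$ belongs to $\mathcal E_D^+(\kappa)$, or is a pointwise limit of members of this class, then

$$
F(u)+F(v)\ge(N^\kappa+1-D)\,F\Big(\frac{u+v}{N+1}\Big)\qquad\forall u,v. \tag{3}
$$

**(b)** If $D\ge1$, the factor in (3) cannot be increased, even for continuous $F\in\mathcal E_D(\kappa)$ on $\mathbb R^2$.

**(c)** If $D\ge1$, some continuous $F\in\mathcal E_D(\kappa)$ on $\mathbb R^2$ is not a pointwise limit of members of $\mathcal E^+_{D-1}(\kappa)$.

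*Proof.* **(a)** Put $x:=(u+v)/(N+1)$. Inequality (3) passes to pointwise limits, so we use induction on the derivation of $F$. Earlier steps of a derivation have no larger depth and no smaller constant. They therefore satisfy the hypothesis on $N$, and their factors are at least $2$.

For an atom, (3) is Jensen's inequality at the points $u$, $v$, and $0$. Rule (R1) only weakens (3), and (R2) preserves it.

For (R4), let $M\ge2$ be the common factor and write $\mathbf F:=(F_1,\dots,F_m)$. Monotonicity, convexity, and $\Phi(0)=0$ give

$$\Phi(\mathbf F(x))\le\Phi\Big(\frac{\mathbf F(u)+\mathbf F(v)}M\Big)\le\frac{\Phi(\mathbf F(u))+\Phi(\mathbf F(v))}M .$$

For (R5), apply (3) to $G$ at $(u,w)$ and $(v,w')$, and take the infimum over $w$ and $w'$.

It remains to treat (R3). Let $F=\varphi\circ G$, where $G$ has depth $d$ and constant $\kappa_1$, and set $M:=N^{\kappa_1}+1-d\ge2$. We may assume $F(x)>0$, so that $G(x)>0$. Put

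$$S_u:=G(u)/G(x),\qquad S_v:=G(v)/G(x),$$

and assume $S_u\ge S_v$. The induction hypothesis reads $S_u+S_v\ge M$. We apply Fact 2(a) to $\varphi$ in two cases.

- If $S_v\le1$, then $S_u\ge M-1\ge1$. Hence $F(u)\ge(M-1)^{\kappa_2}F(x)$.
- If $S_v>1$, then $F(u)+F(v)\ge(S_u^{\kappa_2}+S_v^{\kappa_2})F(x)\ge M^{\kappa_2}F(x)$.

In both cases, subadditivity of $s\mapsto s^{\kappa_2}$ and $d\in\mathbb N_0$ yield

$$\frac{F(u)+F(v)}{F(x)}\ge(N^{\kappa_1}-d)^{\kappa_2}\ge N^{\kappa_1\kappa_2}-d .$$

This is (3) for depth $d+1$ and constant $\kappa_1\kappa_2$.

**(b)** Fix $K>N$, and let $u:=(K+1)e_1$ and $v:=(K+1)e_2$. Then $x=(s,s)$ with $s:=(K+1)/(N+1)>1$. Define the following members of $\mathcal E_1(\kappa)$:

$$A(y):=T\Big(\Big(\frac{Ky_1+y_2}{K+1}\Big)_+^\kappa\Big),\qquad A'(y):=A(y_2,y_1).$$

The pair $(A,A')$ equals $(K^\kappa,0)$ at $u$, $(0,K^\kappa)$ at $v$, and $(s^\kappa,s^\kappa)$ at $x$. For $j=0,\dots,D-2$, set $m:=K^\kappa-j$ and replace the pair by

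$$\Big(T\Big(\frac{(m-1)A+A'}{m}\Big),\ T\Big(\frac{A+(m-1)A'}{m}\Big)\Big).$$

This step maps $(m,0)$ to $(m-1,0)$ and $(0,m)$ to $(0,m-1)$, and it fixes $(s^\kappa,s^\kappa)$. The sum $F$ of the final pair therefore lies in $\mathcal E_D(\kappa)$ and satisfies

$$F(u)=F(v)=K^\kappa+1-D,\qquad F(x)>2.$$

By Fact 4(a), some continuous version $\widetilde F$ satisfies $\widetilde F(u)+\widetilde F(v)<(K^\kappa+1-D)\widetilde F(x)$. Now let $K\downarrow N$.

**(c)** Every such limit satisfies (3) with the factor $N^\kappa+2-D$, so the claim follows from (b). ∎

We apply the theorem to the distance from a cross.

**Corollary 6 (Lower bound for distance functions).** Let $\kappa\le\alpha\le1$, let $X:=\{y\in\mathbb R^n:y_1y_2=0\}$, and let

$$h(y):=\operatorname{dist}(y,X)^\alpha=\min\{|y_1|,|y_2|\}^\alpha .$$

Then $h$ satisfies Assumption 1 and $\omega_h(\tau)\le\tau^\alpha$. Every $F\in\mathcal E_D^+(\kappa)$ satisfies

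$$\|F-h\|_{\mathbb B}\ge\tfrac14(D+1)^{-\alpha/\kappa}.$$

*Proof.* The properties of $h$ follow from its homogeneity and from the $1$-Lipschitz continuity of the distance. Take $N=(D+1)^{1/\kappa}$, $u=e_1$, and $v=e_2$. Then (3) reads $F(e_1)+F(e_2)\ge2F(x)$ with $x=(e_1+e_2)/(N+1)\in\mathbb B$. On the other hand, $h(e_1)=h(e_2)=0$ and $h(x)=(N+1)^{-\alpha}$. Hence $2\|F-h\|_{\mathbb B}\ge(N+1)^{-\alpha}\ge N^{-\alpha}/2$. ∎

**Remark 7 (Further consequences).**

**(a)** For $\alpha=1$, the function in Corollary 6 is star-convex. Nevertheless, an expression of depth $D$ within $\varepsilon<1/4$ of it can only be certified with $\kappa\le\log(D+1)/\log(1/(4\varepsilon))$.

**(b)** Suppose that $F$ in Theorem 5(a) is positively homogeneous of degree $\kappa$. Letting $N\to\infty$ gives $F(u+v)\le F(u)+F(v)$. In particular, no nonconvex gauge of a star-shaped set is a limit of expressions with constant $1$ and bounded depth.

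## 4 Completeness and optimal depth

### 4.1 Building blocks

The first lemma imposes prescribed zeros on a function $b$ while changing it little elsewhere.

**Lemma 8 (Dilution).** Let $A$ and $b$ be elementary of depth at most $d$, and let $B\ge1$ and $\Lambda\ge2$. There are $\theta\in[0,1/\Lambda]$ and an elementary $G$ of depth at most $d+2+B\log\Lambda$ such that

- **(a)** $G\le\theta A+(1-\theta)b$, with equality wherever $A>1$ and $b>1$;
- **(b)** $G=0$ wherever $A\le1$ and $b\le B$.

*Proof.* Let $J:=\lceil B\log\Lambda\rceil$ and $\theta:=(1-1/B)^J\le1/\Lambda$. Define

$$G^0:=T(A),\qquad G^{j+1}:=T\big((1-1/B)G^j+b/B\big),\qquad G:=G^J .$$

The inequality in (a) follows from $T(s)\le s$. If $A>1$ and $b>1$, every argument of $T$ exceeds $1$, which gives equality. Under the conditions of (b), we have $G^0=0$, and $G^j=0$ implies $G^{j+1}=T(b/B)=0$. ∎

The second lemma lets a fixed fraction of vanishing inputs force the output to vanish.

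**Lemma 9 (Veto).** Let $A_1,\dots,A_m$ be elementary of depth at most $d$, let $\overline A$ be their arithmetic mean, and let $B\ge1$. There is an elementary $W$ of depth at most $d+4B$ such that

- **(a)** $W\le\overline A$, with equality wherever all $A_i>1$;
- **(b)** $W=0$ wherever $\overline A\le B$ and at least a quarter of the $A_i$ vanish.

*Proof.* Let $J:=\lceil4(B-1)\rceil$ and $B_j:=B-j/4$. Then $B_j>1$ for $j<J$, and $B_J\le1$. Starting from $A_i^0:=A_i$, define

$$A_i^{j+1}:=T\big((1-1/B_j)A_i^j+\overline{A^j}/B_j\big)\quad(j<J),\qquad W:=T\big(\overline{A^J}\big).$$

The arguments of $T$ at step $j$ have mean $\overline{A^j}$, and they all exceed $1$ if all $A_i^j$ do. This proves (a).

For (b), suppose that $\overline{A^j}\le B_j$ and that at least a quarter of the $A_i^j$ vanish. For each such index, the argument of $T$ is $\overline{A^j}/B_j\le1$, so $A_i^{j+1}=0$. Consequently,

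$$\overline{A^{j+1}}\le\overline{A^j}\Big(1-\frac1{4B_j}\Big)\le B_{j+1}.$$

By induction $\overline{A^J}\le1$, and hence $W=0$. ∎

Together, these lemmas localize a function near one ray, at a depth independent of $n$. For fixed $x\ne0$, we associate with each $y$ the quantities

$$
t:=\frac{\langle y,x\rangle}{\|x\|^2},\qquad z:=y-tx,\qquad r:=\frac{\|z\|}{\|x\|},\qquad \sigma:=t_++r\le\sqrt2\,\frac{\|y\|}{\|x\|}. \tag{4}
$$

**Lemma 10 (Localization near a ray).** Let $x\ne0$, $B\ge1$, and $\delta\in(0,1]$. There is an elementary $W$ of depth at most $B(8+\log(1/\delta))$ such that

- **(a)** $W(y)\le\sigma^\kappa$ for every $y$, and $W(tx)=t^\kappa$ for every $t>1$;
- **(b)** if $\sigma^\kappa\le B$ and $W(y)>0$, then $t>1$ and $r<\delta(t-1)$.

*Proof.* We first choose vectors $w_1,\dots,w_m$ such that, for every $z\in\mathbb R^n$,

$$
\frac1m\sum_i|\langle w_i,z\rangle|\le\|z\|,\qquad \#\Big\{i:\langle w_i,z\rangle\le-\frac{\|z\|}2\Big\}\ge\frac m4. \tag{5}
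$$

A standard normal variable $\xi$ satisfies $\mathbb E|\xi|<1$ and $\mathbb P(\xi\le-1/2)>1/4$. Choose a continuous function $0\le\chi\le\mathbf 1_{(-\infty,-1/2]}$ with $\mathbb E\chi(\xi)>1/4$. Apply the uniform law of large numbers to $|\langle w,z\rangle|$ and $\chi(\langle w,z\rangle)$, with $z$ in the compact set $\mathbb S$. It shows that a sufficiently large standard Gaussian sample satisfies (5) with positive probability.

Set $\Lambda:=2/\delta$ and apply Lemma 8 to

$$A_i:=\Big(t+\Lambda\frac{\langle w_i,z\rangle}{\|x\|}\Big)_+^\kappa,\qquad b:=t_+^\kappa .$$

These are $\kappa$-th powers of atoms, since $t$ and $z$ are linear in $y$. Call the outputs $G_i$, and let $W$ be obtained from them by Lemma 9. The depth is at most $3+B\log(2/\delta)+4B$, which is within the stated bound.

Concavity of $s\mapsto s^\kappa$ and $\theta\Lambda\le1$ give $G_i\le(t_++|\langle w_i,z\rangle|/\|x\|)^\kappa$. Using concavity again and (5), we obtain $W\le\overline G\le\sigma^\kappa$. If $z=0$ and $t>1$, both lemmas give equality, so $W=t^\kappa$. This proves (a).

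Now suppose that $\sigma^\kappa\le B$ and $r\ge\delta(t-1)$. By (5), at least a quarter of the indices satisfy

$$t+\Lambda\frac{\langle w_i,z\rangle}{\|x\|}\le t-\frac r\delta\le1.$$

Since $b\le B$, the corresponding $G_i$ vanish. Since $\overline G\le B$, Lemma 9(b) gives $W=0$. This proves (b). ∎

### 4.2 Approximation of quasar-convex functions

**Theorem 11 (Approximation at prescribed depth).** Let Assumption 1 hold and let $\tau\in(0,1)$. Then the following statements hold.

**(a)** There is a continuous $F\in\mathcal E_D(\kappa)$ with

$$\|F-h\|_{\mathbb B}\le5\,\omega_h(\tau),\qquad D\le C\,(\kappa^{-1}+\log n)\,\tau^{-\kappa},$$

where $C$ is an absolute constant.

**(b)** There is a maximum $F$ of finitely many continuous members of $\mathcal E_D(\kappa)$ with

$$\|F-h\|_{\mathbb B}\le4\,\omega_h(\tau),\qquad D\le18\,\kappa^{-1}\tau^{-\kappa}.$$

*Proof.* Write $\omega:=\omega_h(\tau)$. If $\omega=0$, take $F=0$. Assume from now on that $\omega>0$.

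**(a)** The proof is given in Appendix A.

**(b)** For $\tau\le\|x\|\le1$, let $W_x$ be given by Lemma 10 with $\delta:=\tau/\|x\|$ and $B:=(2/\|x\|)^\kappa$. Since $\delta^\kappa\log(1/\delta)\le1/\kappa$, its depth is at most

$$2\tau^{-\kappa}\delta^\kappa\big(8+\log(1/\delta)\big)\le18\,\kappa^{-1}\tau^{-\kappa}.$$

Set $V_x:=(h(x)-3\omega)_+W_x$. We claim that $V_x\le h$ on $\mathbb B$.

Let $y\in\mathbb B$ satisfy $V_x(y)>0$. By (4) we have $\sigma^\kappa\le B$, so Lemma 10(b) gives $t>1$ and $r<\delta t$. In particular, $y/t\in\mathbb B$ and $\|y/t-x\|<\tau$. Moreover, $h(x)\le\lceil1/\delta\rceil\omega\le2\omega/\delta$. Lemma 10(a) and Fact 2(a) now yield

$$V_x(y)\le(h(x)-3\omega)(1+\delta)t^\kappa\le(h(x)-\omega)t^\kappa\le t^\kappa h(y/t)\le h(y).$$

Conversely, if $\tau<\|y\|\le1$, choosing $x=y/t$ and letting $t\downarrow1$ gives $\sup_xV_x(y)\ge h(y)-3\omega$. This also holds for $\|y\|\le\tau$, where $h(y)\le\omega$. Fact 4(b), applied to $h-4\omega$, completes the proof. ∎

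**Corollary 12 (Completeness and optimal depth).** Let $n\ge2$ and $\kappa\in(0,1]$.

**(a)** A continuous function satisfies Assumption 1 if and only if it is a locally uniform limit of members of $\bigcup_D\mathcal E_D(\kappa)$.

**(b)** Let $\kappa\le\alpha\le1$ and $\varepsilon\in(0,1)$. Let $D(\varepsilon)$ be the least $D$ such that (1) has a solution in $\mathcal E_D(\kappa)$ for every $h$ satisfying Assumption 1 and $\omega_h(\tau)\le\tau^\alpha$ for all $\tau>0$. Define $D^+(\varepsilon)$ in the same way with $\mathcal E_D^+(\kappa)$. Then

$$\tfrac14\varepsilon^{-\kappa/\alpha}-1\le D^+(\varepsilon)\le D(\varepsilon)\le5C(\kappa^{-1}+\log n)\,\varepsilon^{-\kappa/\alpha},\qquad D^+(\varepsilon)\le90\,\kappa^{-1}\varepsilon^{-\kappa/\alpha}.$$

*Proof.* (a) Inequality (2) passes to limits. For the converse, apply Theorem 11(a) to $h(R\,\cdot)$ for $R=1,2,\dots$, with $\tau$ so small that the error is at most $1/R$.

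(b) Combine Corollary 6 with Theorem 11 for $\tau=(\varepsilon/5)^{1/\alpha}$. ∎

### 4.3 Strongly quasar-convex functions

We now let $\gamma>0$, take $\mu$ as in Fact 2(b), and assume that

$$
|h(y)-h(y')|\le Q\mu\,\max\{\|y\|,\|y'\|\}\,\|y-y'\|\qquad\forall y,y'\in\mathbb R^n. \tag{6}
$$

This holds if $h$ is locally Lipschitz and its Clarke subgradients at $y$ have norm at most $Q\mu\|y\|$. In particular, it holds with $Q=L/\mu$ if $h$ is $L$-smooth.

**Theorem 13 (Depth and condition number).** Let $n\ge2$, $\kappa\in(0,1]$, $\gamma>0$, $Q\ge2$, and $\nu:=\kappa/(2-\kappa)$. Let $\mathcal S$ be the set of $(\kappa,\gamma)$-strongly quasar-convex functions that satisfy Assumption 1 and (6). Then the following statements hold.

**(a)** Every $h\in\mathcal S$ is the pointwise supremum on $\mathbb R^n$ of members of $\mathcal E_D(\kappa)$, with $D\le480\,\kappa^{-1}Q^\nu$. It is also a locally uniform limit of finite maxima of such members.

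**(b)** Some $h\in\mathcal S$ has the following property. If $F$ is a pointwise limit of members of $\mathcal E_D^+(\kappa)$ and $h/2\le F\le2h$, then $D+1\ge\frac12(Q/64)^\nu$.

*Proof.* After dividing by $\mu$, we may assume $\mu=1$.

**(a)** For each $x\ne0$, we construct an elementary $V_x\le h$ of the stated depth such that $V_x(tx)=t^\kappa h(x)$ for $t>1$. Then $V_{y/t}(y)\to h(y)$ as $t\downarrow1$ for every $y\neq0$, so $\sup_xV_x=h$. The second claim follows from Fact 4(b).

The hypotheses are invariant under $h\mapsto h(\rho\,\cdot)/\rho^2$, so we may take $\|x\|=1$. Put $H:=h(x)\in[1,Q]$ and $m:=\lceil\log_2H\rceil$. For $0\le k\le m$, define

$$H_k:=2^{-k}H,\qquad\delta_k:=\frac{H_k}{6Q}\le\frac16,\qquad B_k:=(8H_k)^\nu ,$$

and set $H_{m+1}:=0$. Note that $1/2<H_m\le1$. Let $W_k$ be given by Lemma 10 with the parameters $B_k$ and $\delta_k$, and define

$$V_x:=\sum_{k=0}^m(H_k-H_{k+1})W_k .$$

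Then $V_x(tx)=t^\kappa H$ for $t>1$. The depth is at most

$$\max_k\,(48Q\delta_k)^\nu\big(8+\log(1/\delta_k)\big)\le48Q^\nu(8+1/\nu)\le480\,\kappa^{-1}Q^\nu .$$

It remains to prove $V_x(y)\le h(y)$. Fix $y$ and use the notation (4). Call an index $k$ *far* if $\sigma^\kappa>B_k$, or equivalently $\sigma^{2-\kappa}>8H_k$, and call it *near* otherwise. Split the sum accordingly as $V_x(y)=V_{\rm near}+V_{\rm far}$.

The far indices, if there are any, form a tail $\{k_0,\dots,m\}$, and then $V_{\rm far}\le H_{k_0}\sigma^\kappa$. In every case,

$$
V_{\rm far}\le\sigma^2/8\le\|y\|^2\le h(y). \tag{7}
$$

This settles the case $V_{\rm near}=0$.

Otherwise, let $k$ be the largest near index with $W_k(y)>0$. By Lemma 10(b), $t>1$ and $a:=r/t<\delta_k(t-1)/t$. Lemma 10(a) and $H\le Q$ give

$$V_{\rm near}\le(H-H_{k+1})(1+a)t^\kappa\le t^\kappa(H-H_{k+1}+Qa).$$

By (6), $h(y/t)\ge H-2Qa$. Applying Fact 2 to $h-\|\cdot\|^2$ and using $\|y\|\ge t$, we obtain

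$$h(y)\ge t^\kappa h(y/t)+(1-t^{\kappa-2})\|y\|^2\ge t^\kappa(H-2Qa)+t^2-t^\kappa .$$

Therefore,

$$
h(y)-V_{\rm near}\ge t^\kappa(H_{k+1}-3Qa)+t^2-t^\kappa. \tag{8}
$$

Suppose first that $k=m$. Then no index is far, and $3Qa\le t-1\le t^{2-\kappa}-1$. The right-hand side of (8) is thus nonnegative, as required.

Suppose next that $k<m$. Then $3Qa\le3Q\delta_k=H_{k+1}$, so the right-hand side of (8) is at least $t^2-t^\kappa\ge0$. This suffices if no index is far. If some index is far, then $\sigma^{2-\kappa}>8H_m>4$. Since $\sigma\le7t/6$, it follows that $t^{2-\kappa}>2$. By (7),

$$t^2-t^\kappa\ge t^2/2\ge\sigma^2/4\ge V_{\rm far}.$$

Hence $V_x(y)\le h(y)$ in all cases.

**(b)** Let $h(y):=\|y\|^2+(Q-2)|y_1y_2|$. The second term is nonnegative and homogeneous of degree two, so $h$ is strongly quasar-convex with $\mu=1$ by Fact 2. Its Clarke subgradients at $y$ have norm at most $Q\|y\|$. Thus $h\in\mathcal S$.

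Apply (3) with $u=e_1$, $v=e_2$, and $N^\kappa=2(D+1)$. We have $h(e_1)=h(e_2)=1$ and $h\big(\frac{e_1+e_2}{N+1}\big)=Q/(N+1)^2$. Hence

$$4\ge F(e_1)+F(e_2)\ge\frac{N^\kappa}2\cdot\frac{Q}{2(N+1)^2}\ge\frac{Q}{16}N^{\kappa-2}.$$

This gives $N^{2-\kappa}\ge Q/64$, that is, $2(D+1)\ge(Q/64)^\nu$. ∎

## 5 Conclusion

Starting from convex functions, the calculus of [1] reaches every continuous quasar-convex function in the limit, with the correct constant. No further valid rule can enlarge this closure among continuous functions. The limitation of the calculus is its depth, whose worst-case order is $\varepsilon^{-\kappa/\alpha}$ on the Hölder classes of Corollary 12. With one outer maximum, the order is $Q^{\kappa/(2-\kappa)}$ on the strongly quasar-convex class of Theorem 13. The convexity-preserving rules (R4) and (R5) do not lower these orders.

Our constructions do not control the number of terms. We leave open whether the term $\log n$ in Theorem 11(a) is necessary, and whether the outer maximum in Theorem 13(a) can be removed.

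## Appendix A. Proof of Theorem 11(a)

We replace the maximum by averages over rotations of a function supported in a thin cone. Recall that $\omega=\omega_h(\tau)>0$.

**Step 1: a function supported in a cone.** Let $\rho\in(0,1)$ and $\delta\in(0,1/2]$. Put

$$\delta':=\delta/\sqrt n,\qquad\Lambda:=8n^{3/2}\delta^{-3},\qquad B:=\rho^{-\kappa},\qquad q(y):=\min_{i\ge2}\,(\delta'y_1-|y_i|).$$

The function $q$ is the minimum of $2(n-1)$ linear forms $\ell$, each of norm at most $2$. Every unit vector in the cone $\Gamma:=\{q>0\}$ lies within distance $\delta$ of $e_1$.

For each $\ell$, apply Lemma 8 with $2\Lambda$ in place of $\Lambda$ to

$$b:=(\|y\|/\rho)^\kappa,\qquad A_\ell:=(\Lambda\,\ell(y)_+/\rho)^\kappa\le2\Lambda b .$$

Call the output $G_\ell$. Its upper bound $P_\ell:=\theta A_\ell+(1-\theta)b$ lies between $b/2$ and $2b$, and $b\le B$ on $\mathbb B$.

Place $T(b)$ and all the $G_\ell$ at the leaves of a complete binary tree of height $\lceil\log_2(2n)\rceil$, repeating leaves if necessary. At each internal node, combine the two children by Lemma 9 with the bound $2B$. Let $W$ be the root. All node values are at most $2B$ on $\mathbb B$, so a zero at any leaf propagates to the root.

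If $\|y\|>\rho$ and $q(y)>\rho/\Lambda$, then every leaf exceeds $1$ and equals $b$ or the corresponding $P_\ell$. At all other points of $\mathbb B$, some leaf vanishes. Consequently,

$$
W(y)=P(y)\,\mathbf 1\{\|y\|>\rho,\ q(y)>\rho/\Lambda\}\qquad\forall y\in\mathbb B, \tag{9}
$$

where $P$ is a fixed convex combination of $b$ and the $P_\ell$. In particular, $P$ is positively homogeneous of degree $\kappa$, and $b/2\le P\le2b$. The depth of $W$ is at most $C_1\rho^{-\kappa}\log(n/\delta)$ for an absolute constant $C_1$.

**Step 2: averaging over rotations.** Let $dR$ be the Haar probability measure on $O(n)$, and let $Z$ be the mean of $P\mathbf 1_\Gamma$ over $\mathbb S$. For a continuous function $f$ on $\mathbb S$, define

$$Kf(v):=\frac1Z\int f(Re_1)\,(P\mathbf 1_\Gamma)(R^{-1}v)\,dR,\qquad If(y):=\frac1Z\int f(Re_1)\,W(R^{-1}y)\,dR .$$

The value $Kf(v)$ is an average of values of $f$ at points within distance $\delta$ of $v$. The operator $K$ preserves continuity and commutes with the action of $O(n)$. It therefore acts as a scalar on each space of spherical harmonics; see [6]. Hence any two operators of this form commute.

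We claim that, for $f\ge0$, $v\in\mathbb S$, and $\rho<s\le1$,

$$
0\le s^\kappa Kf(v)-If(sv)\le\delta^2\rho^\kappa\max f . \tag{10}
$$

To see this, let $v'$ be uniformly distributed on $\Gamma\cap\mathbb S$. The ratios $\xi_i:=v'_i/v'_1$, $i\ge2$, have a density proportional to $(1+\|\xi\|^2)^{-n/2}$ on $(-\delta',\delta')^{n-1}$. This density is nonincreasing in each $|\xi_i|$. Since $v'_1\ge1/2$, the event $q(v')\le\eta$ forces $|\xi_i|\ge\delta'-2\eta$ for some $i$. Its probability is thus at most $2n\eta/\delta'$.

Weighting by $P$ increases this probability by a factor of at most $4$. For $\eta=\rho/(\Lambda s)$, the weighted probability is therefore at most $\delta^2\rho/s$. Now (10) follows from (9) and $s^{\kappa-1}\rho\le\rho^\kappa$. Note also that $If(y)=0$ for $\|y\|\le\rho$.

**Step 3: summing over radii.** Let $\rho_j:=j\tau$, and let $J$ be the largest index with $\rho_J<1$. For $1\le j\le J$, let $W_j$, $K_j$, and $I_j$ be the objects above for $\rho=\rho_j$ and $\delta=\delta_j:=\frac1{j(j+1)}$. Define the continuous functions

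$$g_j(v):=\rho_j^{-\kappa}\min\{h(\rho_jv'):v'\in\mathbb S,\ \|v'-v\|\le1/j\}.$$

For $j\ge2$, we have $\delta_{j-1}+1/j=1/(j-1)$. Together with Fact 2(a), this gives $g_{j-1}(v'')\le g_j(v)$ whenever $\|v''-v\|\le\delta_{j-1}$. Hence $K_{j-1}g_{j-1}\le g_j$.

Put $M_j:=K_jK_{j+1}\cdots K_J$, let $M_{J+1}$ be the identity, and interpret terms with index $0$ as zero. Set

$$f_j:=M_{j+1}(g_j-K_{j-1}g_{j-1}).$$

Then $0\le f_j\le\rho_j^{-\kappa}j\omega$. Since the operators commute, $K_jf_j=M_jg_j-M_{j-1}g_{j-1}$, and so

$$
\sum_{i\le j}K_if_i=M_jg_j. \tag{11}
$$

The operator $M_j$ averages over points within distance $\sum_{i\ge j}\delta_i\le1/j$. Therefore,

$$
\min_{v'\in\mathbb S,\ \|v'-v\|\le2/j}h(\rho_jv')\ \le\ \rho_j^\kappa M_jg_j(v)\ \le\ h(\rho_jv). \tag{12}
$$

Define $G:=\sum_{j=1}^JI_jf_j$. If $\|y\|\le\tau$, then $G(y)=0$ and $h(y)\le\omega$. Otherwise, write $y=sv\in\mathbb B$ with $v\in\mathbb S$ and $\rho_j<s\le\rho_{j+1}$. Only the indices $i\le j$ contribute to $G(y)$. From (10)–(12) and Fact 2(a),

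$$G(y)\le s^\kappa M_jg_j(v)\le(s/\rho_j)^\kappa h(\rho_jv)\le h(y).$$

The points $\rho_jv'$ in (12) lie within distance $3\tau$ of $y$. Since $\sum_i i\delta_i^2\le\sum_i\delta_i\le1$, we also have

$$G(y)\ge\rho_j^\kappa M_jg_j(v)-\omega\sum_i i\delta_i^2\ge h(y)-4\omega .$$

Thus $h-4\omega\le G\le h$ on $\mathbb B$.

**Step 4: passing to a finite expression.** Replace each $W_j$ by its continuous versions from Fact 4(a). The resulting integrals are continuous in $y$ and increase to $G$ by monotone convergence. By compactness, one of them, say $\widetilde G$, satisfies $h-5\omega<\widetilde G\le h$ on $\mathbb B$.

The integrands defining $\widetilde G$ are jointly continuous on $O(n)\times\mathbb B$, so their Riemann sums converge uniformly. Each Riemann sum is a finite nonnegative combination of rotated expressions. By (R2), it is an expression with constant $\kappa$ and no additional depth. A sufficiently fine sum $F$ satisfies $\|F-h\|_{\mathbb B}\le5\omega$, and its depth is at most

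$$\max_{j}\,C_1(j\tau)^{-\kappa}\log(2nj^2)\le C(\kappa^{-1}+\log n)\,\tau^{-\kappa}.\qquad∎$$
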